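\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rrel}{R_{\rm rel}}
\newcommand{\RGM}{{\rm RGM}_{\gamma,\sigma}}
\newcommand{\sqnorm}[1]{\left\|#1\right\|^2}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Privacy\\ for the Relative Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Relative Gaussian Mechanism (RGM) perturbs a vector-valued query with
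Gaussian noise whose variance grows with the norm of the answer. Hendrikx,
Mangold and Bellet proved that it satisfies R\'enyi Differential Privacy
under a \emph{relative L2 sensitivity} assumption with parameter $\eta$.
Their proof controls the ratio of the noise variances on neighboring
datasets, and then bounds separately what leaks through the mean and through
the variance. We give a short, self-contained proof that needs no bound on
this ratio. The standard deviation of the output is a Lipschitz function of
its mean, so the change of scale can be charged to the change of mean. The
argument covers all the parameters allowed by the original theorem. It also
lowers the constant in front of the dimension from $(2+\eta)^2(1+\eta)^2$ to
$2$, which is optimal as $\eta\to0$.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Differential Privacy (DP) \citep{dwork2006} limits what the answer to a query
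reveals about any one record. A curator who holds a dataset $x$ publishes a
randomized version of the answer $\cR(x)\in\R^d$, and its law must change
little when $x$ is replaced by a neighbor $y\sim x$. As usual, the relation
$\sim$ is symmetric. For Gaussian noise, it is convenient to measure this
change by the R\'enyi divergence \citep{mironov2017}. For positive densities
$P,Q$, it is given by
\[
  \cD_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}
  \quad(\alpha>1),
  \qquad
  \cD_1(P\|Q)=\int P\log\frac PQ .
\]

\begin{definition}[R\'enyi Differential Privacy]
Let $\alpha\ge1$. We call a randomized algorithm $\cA$
$(\alpha,\epsilon)$-RDP when $x\sim y$ implies
$\cD_\alpha(\cA(x)\|\cA(y))\le\epsilon$.
\end{definition}

The standard Gaussian Mechanism (GM) adds noise $\cN(0,\sigma^2I_d)$. Its
analysis is immediate, because the divergence is
$\alpha\sqnorm{\cR(x)-\cR(y)}/(2\sigma^2)$: one only has to compare a squared
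distance with a variance. However, GM requires a uniform bound on that
distance, which is often unavailable for queries such as gradients.
\citet{hendrikx2024} therefore introduced the Relative Gaussian Mechanism
(RGM), in which both the sensitivity bound and the noise grow with
$\|\cR(x)\|$. Their main result (their Theorem~1) is an RDP guarantee for
RGM. The new difficulty is that the noise level itself depends on the data,
and so carries information about it.

Yet the noise level cannot move unless the answer does. By the triangle
inequality, the standard deviation changes by at most a fixed multiple of
$\|\cR(x)-\cR(y)\|$. We use this to show that \textbf{the analysis of RGM
also reduces to comparing one squared distance with a variance}.

This has three outcomes. \textbf{(i)} We obtain a short proof of the theorem
of \citet{hendrikx2024}, under exactly its hypotheses, starting from the
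Gaussian density. \textbf{(ii)} The same proof divides the
dimension-dependent part of the guarantee by more than two. \textbf{(iii)} A
query on two datasets shows that the resulting constants are optimal.

Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:sens} recalls the sensitivity assumption.
Section~\ref{sec:rgm} states the theorem and explains the argument, which is
written in full in Appendices~\ref{app:gauss} and~\ref{app:privacy}.

\section{RELATED WORK}
\label{sec:related}

\textbf{Relative and smooth sensitivity.}
The closest work is Appendix~A of \citet{hendrikx2024}, which contains the
only earlier proof of the theorem that we know of. We keep one of its steps,
namely Young's inequality with weight $\eta$, and compare the two proofs in
Section~\ref{sec:comparison}. Controlling the \emph{ratio} of neighboring
noise levels, as that proof does, is the principle of smooth sensitivity
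\citep{nissim2007,bun2019}. In that framework, \citet{bun2018} analyze
Gaussian noise for scalar queries. Their result applies to RGM when $d=1$
\citep[Appendix~A.6]{hendrikx2024}, but this application uses more baseline
noise and gives a smaller range of orders $\alpha$.

\medskip\noindent
\textbf{R\'enyi divergence of Gaussians.}
The closed form of this divergence is classical \citep{gil2013,erven2014},
and we rederive it by completing a square. It is also classical that
$\cD_\alpha$ is locally $\alpha/2$ times the Fisher information metric
\citep{erven2014}. Our Lemma~\ref{lem:gauss} is a non-asymptotic version of
this fact for isotropic Gaussians. \citet{pierquin2026} bound R\'enyi
divergences by Fisher information for general families, given an a priori
bound at order $2\alpha-1$. \citet[Lemma~B.5]{pierquin2025} study centered
scalar Gaussians whose variance has the same form as in RGM. They assume an
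absolute sensitivity bound, and also work with the variance ratio.

\section{RELATIVE L2 SENSITIVITY}
\label{sec:sens}

The only assumption on the query is the following one.

\begin{definition}[Relative L2 sensitivity, \citealp{hendrikx2024}]
Let $\eta>0$ and $\Rrel\ge0$. A query $\cR$ with values in $\R^d$ has
$(\eta,\Rrel)$-relative L2 sensitivity if, whenever $x\sim y$,
\begin{equation}\label{eq:sens}
  \sqnorm{\cR(x)-\cR(y)}\le\eta^2\sqnorm{\cR(x)}+\Rrel^2 .
\end{equation}
\end{definition}

Since $\sim$ is symmetric, \eqref{eq:sens} also holds with $\cR(y)$ on the
right. We will read it as a lower bound: if two neighboring answers are far
apart, then both are large, and so both receive a lot of noise.

\section{THE RELATIVE GAUSSIAN MECHANISM}
\label{sec:rgm}

\subsection{Mechanism and privacy guarantees}

\begin{definition}[Relative Gaussian Mechanism, \citealp{hendrikx2024}]
Given $\gamma,\sigma>0$, the output $\RGM(\cR)(x)$ is a sample from
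\[
  \cN\Big(\cR(x),\ \big(\gamma\sqnorm{\cR(x)}+\sigma^2\big)I_d\Big).
\]
\end{definition}

\begin{theorem}[Privacy of $\RGM$]\label{thm:main}
Suppose that $\cR$ takes values in $\R^d$ and has $(\eta,\Rrel)$-relative L2
sensitivity, and that
\[
  1\le\alpha<\frac{(1+\eta)^2}{2\eta+\eta^2},
  \qquad
  \sigma^2\ge\gamma\eta^{-2}\big[1-\eta(\alpha-1)\big]\Rrel^2 .
\]
Then $\RGM(\cR)$ is $(\alpha,\epsilon)$-RDP for
\begin{equation}\label{eq:eps}
  \epsilon=\frac{\alpha\eta^2}{2\gamma}\times\frac{1+2\gamma d}{\rho},
  \qquad\text{where }\ \rho=1-\eta(\alpha-1)(2+\eta).
\end{equation}
\end{theorem}

Theorem~1 of \citet{hendrikx2024} is the same statement with
$1+\gamma d(2+\eta)^2(1+\eta)^2$ in place of $1+2\gamma d$. It follows from
Theorem~\ref{thm:main}, since $(2+\eta)^2(1+\eta)^2>4$. The upper bound on
$\alpha$ says exactly that $\rho>0$.

\paragraph{Charging the scale to the mean.}
Let $a\ne b$ be the answers on two neighboring datasets, and let $s,t$ be the
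corresponding standard deviations. With
$m=\gamma\rho\sqnorm{a-b}/\eta^2$, the proof is the chain
\[
  \cD_\alpha
  \ \le\ \frac{\alpha}{2m}\Big(\sqnorm{a-b}+2d(s-t)^2\Big)
  \ \le\ (1+2\gamma d)\,\frac{\alpha\sqnorm{a-b}}{2m}
  \ =\ \epsilon .
\]
The first inequality holds for any two isotropic Gaussians such that $s^2$
and $\alpha t^2-(\alpha-1)s^2$ are at least $m$ (Lemma~\ref{lem:gauss}).
Relative sensitivity serves only to check this condition. The second
inequality is the triangle inequality, because $s$ and $t$ are the norms of
$(\sqrt\gamma\,a,\sigma)$ and $(\sqrt\gamma\,b,\sigma)$ in $\R^{d+1}$. This
explains the product form of \eqref{eq:eps}: on each pair of neighbors, RGM
leaks at most $1+2\gamma d$ times as much as GM with variance $m$.

\subsection{Comparison with the original analysis}
\label{sec:comparison}

\paragraph{Steps that are no longer needed.}
Both proofs compute a Gaussian integral, and both bound
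$\alpha t^2-(\alpha-1)s^2$ from below by Young's inequality. The proof of
\citet[Appendices~A.1--A.3]{hendrikx2024} has a second strand, built on the
ratio $r=t^2/s^2$. It proves a lemma that confines $r$ to
$[(1+\eta)^{-2},(1+\eta)^2]$ under a second condition on $\sigma$, and checks
that this condition follows from the hypotheses. It deduces that the
divergence is finite. It then bounds the logarithmic term by a rational
function of $r$, using two inequalities for the logarithm, and bounds that
function over the interval.

Here, this strand is replaced by the triangle inequality and a bound on one
derivative, neither of which involves $\eta$ or $\Rrel$. There is no ratio
lemma and no second condition on $\sigma$, and finiteness comes with the
lower bound that is needed anyway.

\paragraph{Tightness.}
\citet[Appendix~A.4]{hendrikx2024} observed, by a Taylor expansion, that
their dimension-dependent term is too large by a factor of two for small
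$\eta$. They kept this factor because the remainder does not always have the
right sign. Theorem~\ref{thm:main} removes it for every admissible
$(\alpha,\eta)$, and little more can be gained.

\begin{proposition}[Lower bound]\label{prop:tight}
Fix parameters as in Theorem~\ref{thm:main}. If $\RGM(\cR)$ is
$(\alpha,\epsilon')$-RDP for every query with $(\eta,\Rrel)$-relative L2
sensitivity, then
\[
  \epsilon'\ge\frac{\alpha\eta^2}{2\gamma\rho}+\frac{\alpha d\eta^2}{1+\eta}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:tight}. For comparison, \eqref{eq:eps}
reads $\epsilon=\frac{\alpha\eta^2}{2\gamma\rho}+\frac{\alpha d\eta^2}{\rho}$.
The first terms coincide, and the ratio of the second terms tends to $1$ as
$\eta\to0$ with $\alpha$ fixed. In particular, no smaller absolute constant
can replace the $2$ in $1+2\gamma d$.

\section{CONCLUSION}

In RGM, the difference of two standard deviations is easier to control than
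the ratio of two variances, because the triangle inequality ties it to the
difference of the means. Working with this difference shortens the privacy
proof and gives the optimal constant in front of the dimension. Since the
hypotheses are unchanged, the improved bound can be used wherever the
original one was, including in the accounting of private gradient descent.

\newpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

Sections~\ref{app:gauss} and~\ref{app:privacy} form the complete proof of
Theorem~\ref{thm:main}, and use no result from the literature.
Section~\ref{app:tight} proves the lower bound. Throughout, we write
$\beta=\alpha-1$ and $h=a-b$.

\section{Proofs for the Relative Gaussian Mechanism}

\subsection{A quadratic bound for two Gaussians}
\label{app:gauss}

\begin{lemma}\label{lem:gauss}
Let $\alpha\ge1$, $P=\cN(a,s^2I_d)$ and $Q=\cN(b,t^2I_d)$, with $s,t>0$. If
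$s^2\ge m$ and $\alpha t^2-\beta s^2\ge m$ for some $m>0$, then
\[
  \cD_\alpha(P\|Q)\le\frac{\alpha}{2m}\Big(\sqnorm h+2d(s-t)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $v(u)=\alpha t^2-\beta u^2$. This function is nonincreasing for $u>0$,
with $v(s)\ge m$ and $v(t)=t^2$, so it is positive between $s$ and $t$. At
the point $a+sz$, the exponent of $P^\alpha Q^{-\beta}$ is
\[
  -\frac\alpha2\sqnorm z+\frac{\beta}{2t^2}\sqnorm{h+sz}
  =-\frac{v(s)}{2t^2}\sqnorm{z-\frac{\beta s}{v(s)}h}
   +\frac{\alpha\beta\sqnorm h}{2v(s)} .
\]
Integrating over $z$ gives
$\int P^\alpha Q^{-\beta}
=(t/s)^{\beta d}\,(t^2/v(s))^{d/2}\,e^{\alpha\beta\|h\|^2/(2v(s))}$.
Hence, for $\alpha>1$,
\begin{equation}\label{eq:exact}
  \cD_\alpha(P\|Q)=\frac{\alpha\sqnorm h}{2v(s)}+d\,F(s),
  \qquad
  F(u)=\log\frac tu+\frac1{2\beta}\log\frac{t^2}{v(u)} .
\end{equation}
For $\alpha=1$, averaging $\log(P/Q)$ under $P$ gives the same expression
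with $F(u)=\log\frac tu+\frac{u^2-t^2}{2t^2}$. In both cases, $F(t)=0$ and
\begin{equation}\label{eq:deriv}
  F'(u)=\frac u{v(u)}-\frac1u=\alpha\,(u-t)\,\frac{u+t}{u\,v(u)} .
\end{equation}
The last fraction is at most $2/v(s)$ if $t\le u\le s$, and at most
$2t/(st^2)\le2/s^2$ if $s\le u\le t$. Thus $|F'(u)|\le2\alpha|u-t|/m$ between
$t$ and $s$, which gives $F(s)\le\alpha(s-t)^2/m$. Inserting this and
$v(s)\ge m$ in \eqref{eq:exact} proves the lemma.
\end{proof}

\subsection{Privacy guarantees (Theorem~\ref{thm:main})}
\label{app:privacy}

\begin{proof}
Fix $x\sim y$, and let $a=\cR(x)$, $b=\cR(y)$,
$s^2=\gamma\sqnorm a+\sigma^2$ and $t^2=\gamma\sqnorm b+\sigma^2$. The two
outputs then have the laws $P$ and $Q$ of Lemma~\ref{lem:gauss}. If $h=0$
they coincide, so assume that $\ell=\gamma\sqnorm h/\eta^2$ is positive. The
hypothesis on $\alpha$ gives $0<\rho\le1-\beta\eta\le1$.

\medskip\noindent
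\textbf{The lemma applies with $m=\rho\ell$.}
For $c\in\{a,b\}$, the hypothesis on $\sigma$ and \eqref{eq:sens} give
\begin{equation}\label{eq:key}
  (1-\beta\eta)\gamma\sqnorm c+\sigma^2
  \ \ge\ (1-\beta\eta)\gamma\big(\sqnorm c+\eta^{-2}\Rrel^2\big)
  \ \ge\ (1-\beta\eta)\ell .
\end{equation}
Taking $c=a$ shows that $s^2\ge\rho\ell$. Young's inequality
$2\langle b,h\rangle\le\eta\sqnorm b+\eta^{-1}\sqnorm h$, followed by
\eqref{eq:key} with $c=b$, shows that
\begin{align*}
  \alpha t^2-\beta s^2
  &=\gamma\sqnorm b+\sigma^2
    -\beta\gamma\big(2\langle b,h\rangle+\sqnorm h\big)\\
  &\ge(1-\beta\eta)\gamma\sqnorm b+\sigma^2-\beta\eta(1+\eta)\ell
  \ \ge\ \big[1-\beta\eta-\beta\eta(1+\eta)\big]\ell\ =\ \rho\ell .
\end{align*}

\noindent
\textbf{Charging the scale to the mean.}
Since $s=\|(\sqrt\gamma\,a,\sigma)\|$ and $t=\|(\sqrt\gamma\,b,\sigma)\|$,
the triangle inequality in $\R^{d+1}$ gives $(s-t)^2\le\gamma\sqnorm h$.
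Lemma~\ref{lem:gauss} therefore yields
\[
  \cD_\alpha(P\|Q)\le\frac{\alpha(1+2\gamma d)\sqnorm h}{2\rho\ell}
  =\frac{\alpha\eta^2}{2\gamma}\times\frac{1+2\gamma d}{\rho}.
  \qedhere
\]
\end{proof}

\subsection{Tightness (Proposition~\ref{prop:tight})}
\label{app:tight}

\begin{proof}
Consider just two datasets $x\sim y$, with $\cR(y)=b$ and
$\cR(x)=a=(1+\eta)b$. Since $\|h\|=\eta\|b\|\le\eta\|a\|$, condition
\eqref{eq:sens} holds in both directions. With $s,t$ as above, we have
$s\ge t$ and $v(s)=\gamma\rho\sqnorm b+\sigma^2>0$, so \eqref{eq:exact} and
\eqref{eq:deriv} apply. For $t\le u\le s$, the last fraction in
\eqref{eq:deriv} is at least $2t/(st^2)=2/(st)$. Hence
\[
  \epsilon'\ \ge\ \cD_\alpha(P\|Q)
  \ \ge\ \frac{\alpha\eta^2\sqnorm b}{2(\gamma\rho\sqnorm b+\sigma^2)}
  +\alpha d\,\frac{(s-t)^2}{st}.
\]
As $\|b\|\to\infty$ we have $s/t\to1+\eta$, and the right-hand side tends to
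$\frac{\alpha\eta^2}{2\gamma\rho}+\frac{\alpha d\eta^2}{1+\eta}$.
\end{proof}

\end{document}
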